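# Selecting Clients by Gradient Distances Can Make Every Client Worse Off

Claude

*Autonomous unpublished manuscript*

**Abstract.** SubTrunc and UnionFL select federated clients by adding a fairness term to a facility location objective on the clients' gradients. Their guarantee assumes that the selection bias is at most $\gamma$, and it contains an error of order $\gamma$. We show that this error can accompany unbounded harm to all clients at once. We consider smooth nonconvex losses, exact current gradients and small step sizes.

Under an explicit condition on the cohort size, sample size and window, and at the published step size, every client's loss can reach order $\gamma\sqrt K/L$ after $K$ rounds. For SubTrunc this assumes a Lipschitz loss transform and small $\gamma$. Without the bias assumption, and with finite truncation, every loss can grow by a factor $e^{\Omega(\sqrt K)}$. Both orders are tight. Uniform sampling keeps the expected average loss within a constant factor of its initial value.

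We then identify the cause. Suppose a memoryless rule sees only losses and gradient distances, and its mean weights differ at two continuity points with the same losses. Then it can be made to harm all clients. For memoryless rules that see only gradient inner products and have a continuous mean update, we prove a dichotomy. Either the mean update never ascends some fixed weighted average of the losses, or the rule can be driven from any positive loss vector to any other.

## I. Introduction

In Federated Learning (FL), a server trains one model with $n$ clients and uses only $\kappa$ of them in each round. Uniform sampling ignores what is known about the clients. DivFL [2], building on the coreset method of [3], instead seeks a cohort $S$ with small facility location cost

$$
\operatorname{cost}(S)=\sum_{i=1}^n\min_{j\in S}\|\nabla f_i(w)-\nabla f_j(w)\|. \tag{1}
$$

Castillo, Kaya, Ye and Hashemi [1] add regularizers intended to make the trained model more equitable. SubTrunc rewards cohorts with high losses, and UnionFL penalizes recently selected clients. For nonnegative $L$-smooth losses, exact gradients and selection bias at most $\gamma$, their Theorem 1 states

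$$
\mathbb E\|\nabla f(w_{k^*})\|^2=O\!\left(\frac{Lf(w_0)}{\sqrt K}+\gamma\right), \tag{2}
$$

where $f$ is the average loss and $k^*$ is a random round.

It is natural to read $\gamma$ as the price of fairness: the method gives up average performance to help some clients. One might also hope to remove the bias assumption, as [1] removes bounded client dissimilarity. In the worst case the reading and the hope both fail, and changing the fairness parameters does not prevent harm to all clients.

### A. Contributions

All results use exact gradients and losses at the current model. The constructed losses are nonconvex.

1. **Tight growth of all losses (Theorems 1 and 2).** Under the cohort condition (4), a single problem makes every client's loss diverge, for all sufficiently small deterministic step sizes with infinite sum. At the step size of [1], the worst-case growth is $\Theta(\gamma\sqrt K/L)$ with the bias assumption and $e^{\Theta(\sqrt K)}$ without it. For SubTrunc, the first bound needs a Lipschitz loss transform and small $\gamma$, and the second needs finite truncation. The constants are absolute. The first construction also shows that the term $\gamma$ in (2) is necessary for these algorithms.

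2. **An obstruction for distance-based selection (Theorem 3).** If gradient distances can shift a rule's weights in the sense of Definition 3, the rule can harm all clients. The rule may use its history. In particular, when $\kappa\le n-2$ and greedy compares at least two candidates, DivFL, SubTrunc and UnionFL can be driven from any positive loss vector to any other. For exact greedy with a hard exclusion window, we find the exact window length at which this stops.

3. **A dichotomy for inner-product rules (Theorem 4).** Consider a memoryless rule that sees only gradient inner products and has a continuous mean update. It avoids harming all clients, in the small-step limit, exactly when its mean update never ascends some fixed weighted average of the losses.

### B. Related Works

Error floors caused by biased selection are well known. They appear in the strongly convex analyses of DivFL [2] and Power-of-Choice [4], and in the theory of biased SGD [5]. Sun et al. [6] obtain an unavoidable floor for nonuniform participation with a minimum separation between appearances. Their participation process does not depend on the model, so its long-run frequencies define a reweighted objective. A floor of this kind allows some clients to gain what others lose. In our examples all losses diverge, so no reweighting explains the error.

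Uniform sampling converges without bounded dissimilarity; see Wang et al. [7] for a recent general result. Allouah et al. [8] prove heterogeneity-dependent lower bounds with Byzantine workers, whereas all our clients are honest. Charles and Rush [9] show that local steps can produce closed orbits on nonconvex problems. Our effect occurs even with one local step, and it persists as the step size vanishes.

In multi-objective optimization, avoiding conflict with every gradient is a known route to convergence guarantees [10], [11]. CAGrad [12] keeps its update aligned with the average gradient. These are sufficient conditions, and the sufficiency half of Theorem 4 is the standard descent argument. To our knowledge, its converse is new.

Three ideas come from elsewhere. Cycling through inconsistent trade-offs is the money pump of consumer theory [13]. Separating convex sets to obtain either common weights or a profitable combination of trades appears in Samet [14]. Drori and Shamir [15] build hard functions around a trajectory using fresh coordinates, as we do for Theorem 4.

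## II. Preliminaries and Background

Let $N=\{1,\dots,n\}$, $f=\frac1n\sum_i f_i$ and $\ell(w)=(f_i(w))_{i\in N}$. Vector inequalities are coordinatewise, $\mathbf 1$ is the all-ones vector, and $\Delta$ is the probability simplex in $\mathbb R^n$. A *problem* consists of positive losses with Lipschitz gradients and an initial point $w_0$.

In round $k$, a *rule* chooses a possibly random weight vector $\omega_k\in\Delta$. The update is

$$
w^{(i)}_{k,0}=w_k,\qquad
w^{(i)}_{k,\tau+1}=w^{(i)}_{k,\tau}-\eta_k\nabla f_i(w^{(i)}_{k,\tau}),\qquad
w_{k+1}=\sum_i\omega_{k,i}w^{(i)}_{k,E}. \tag{3}
$$

For clients of weight zero, the local iterates serve only in the analysis. Unless stated otherwise, a cohort $S$ receives the weights $\mathbf 1_S/\kappa$.

**Definition 1 (Information used by a rule).** The *report* in round $k$ is $(\ell(w_k),D)$, where $D_{ij}=\|\nabla f_i(w_k)-\nabla f_j(w_k)\|$. A *distance-based rule* uses only current and past reports, its past choices and fresh randomness. It is *memoryless* if the law of $\omega_k$ depends only on the current report. For an *inner-product rule*, that law depends only on the Gram matrix of the current gradients.

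The algorithms of [1] use stochastic greedy selection [16]. Starting from $S=\emptyset$, they repeat the following step $\kappa$ times. Draw $\min\{r,n-|S|\}$ unselected clients uniformly without replacement, and add a sampled client $i$ minimizing $\operatorname{cost}(S\cup\{i\})-H(S\cup\{i\})$. Ties may be broken arbitrarily, and $r=n$ gives exact greedy. The regularizers are as follows.

- **SubTrunc:** $H(S)=\lambda\min\{b,\sum_{i\in S}\phi(f_i(w_k))\}$. Here $\lambda\ge0$, $b\in(0,\infty]$, and $\phi$ is nonnegative and nondecreasing. DivFL is the case $\lambda=0$.
- **UnionFL:** $H(S)=-\mu|S\cap(S_{k-1}\cup\dots\cup S_{k-u})|$, where $0\le\mu<\infty$.

We also consider two variants. *Cluster weights* [3] give each selected client the fraction of clients nearest to it. The *hard-window rule* runs exact greedy on (1) among the clients absent from the last $u$ cohorts.

The following estimates are standard.

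**Proposition 1 (Local steps).** *Let $f_i\ge0$ be $L$-smooth, let $g_i=\nabla f_i(w_k)$, and suppose $\theta_k:=\eta_kLE\le1/2$. Then $\|g_i\|^2\le2Lf_i(w_k)$, and*

$$
w^{(i)}_{k,E}=w_k-\frac{\theta_k}{L}(g_i+e_i),\qquad
\|e_i\|\le2\theta_k\|g_i\|,\qquad \|g_i+e_i\|\le2\|g_i\|.
$$

*Proof.* The first claim follows from $0\le f_i(w_k-g_i/L)\le f_i(w_k)-\|g_i\|^2/(2L)$. Each local step multiplies the gradient norm by at most $1+\eta_kL$, so all local gradients have norm at most $2\|g_i\|$. The local iterates therefore stay within $2\theta_k\|g_i\|/L$ of $w_k$. Smoothness gives the bound on $e_i$. ∎

## III. Twins and Hubs: Configurations That Control Greedy Selection

This section gives two gradient configurations that determine which clients greedy favors.

### A. Twins

Suppose that

$$
4\mid n,\qquad
\left(1-\frac1\kappa\right)\left[1-\left(\frac12+\frac{(u+2)\kappa}{n}\right)^{r}\right]\ge\frac{11}{20}, \tag{4}
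$$

with $u=0$ for SubTrunc. The inequality holds whenever $r\ge2$, $\kappa\ge10$ and $(u+2)\kappa\le n/10$. It also holds for the experimental values $n=100$, $\kappa=r=10$ of [1] when $u\le2$.

Let $A$ contain half of the clients, grouped into pairs called *twins*. In a *twin configuration favoring $A$*, twins are at distance zero. Any other two clients in the same half are at distance $d_1>0$. Clients in opposite halves are at distance $d_2\ge d_1$.

**Proposition 2.** *Assume (4). In a twin configuration favoring $A$, UnionFL gives $A$ expected total weight at least $11/20$, after any history and for any $\mu$. The same holds for SubTrunc if $|H(S\cup\{i\})-H(S\cup\{i'\})|<d_1$ for all $S$ and all $i,i'\notin S$.*

*Proof.* Call $i\in A$ *good* if neither it nor its twin belongs to $S$, and it is absent from the last $u$ cohorts. At every greedy step there are at least $n/2-(u+2)\kappa>0$ good clients. The sample misses all of them with conditional probability at most $\rho=(1/2+(u+2)\kappa/n)^r$.

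Suppose $S$ already meets $A^c$, and let $m$ count the clients at distance zero from $S$. Adding a good client gives cost exactly $d_1(n-m-2)$. Adding a client of $A^c$ gives cost at least $d_1(n-m-1)$. Neither regularizer reverses this comparison: the SubTrunc difference is below $d_1$, and a good client adds no UnionFL penalty.

Thus every selection from $A^c$ after the first requires a sample with no good client. Hence $\mathbb E|S\cap A^c|\le1+(\kappa-1)\rho$, and (4) gives the claim. ∎

### B. Hubs

In the *hub configuration for client $i$*, that client's gradient is zero, and the other gradients are orthogonal with a common norm $G$. Denote its distance matrix by $D^i$.

**Proposition 3.** *Let $n\ge3$ and fix $\ell>0$. For large $G$, the following statements hold for reports in a neighborhood of $(\ell,D^i)$, after any history.*

1. *If $\kappa\le n-2$ and $r\ge2$, SubTrunc and UnionFL give client $i$ expected weight at least a constant $\pi>1/n$. This also holds with cluster weights.*
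2. *If $(u+1)\kappa<n$, the hard-window rule gives client $i$ average weight at least $1/((u+1)\kappa)>1/n$ over any $u+1$ consecutive rounds.*

*Proof.* A set of size $m\ge1$ costs $G(n-m)$ if it contains the hub, and $G[1+\sqrt2(n-1-m)]$ otherwise. For $m\le n-2$, the difference is at least $(\sqrt2-1)G$. Near $\ell$, both regularizers are bounded independently of $G$ and of the history. Perturbing each distance by at most one changes each cost by at most $n$. So for large $G$, greedy takes the hub whenever it is sampled.

Its inclusion probability is therefore

$$
P=1-\prod_{m=0}^{\kappa-1}\left(1-\frac{\min\{r,n-m\}}{n-m}\right)
>1-\prod_{m=0}^{\kappa-1}\left(1-\frac1{n-m}\right)=\frac\kappa n.
$$

Take $\pi=P/\kappa$. With cluster weights, a selected hub receives $(n-\kappa+1)/n\ge1/\kappa$, so the same bound applies.

The hard-window rule takes the hub first whenever it is eligible. This happens at least once in any $u+1$ consecutive rounds. ∎

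### C. From Configurations to Losses

Our main constructions use a progress coordinate $x$ and auxiliary coordinates $z$. Near $z=0$, the losses have the form

$$
f_i(x,z)=a_i(x)+\langle h_i(x),z\rangle+\frac\Lambda2\|z\|^2.
$$

The common quadratic keeps $z$ small, so the vectors $h_i$ barely affect the losses. It also cancels from all gradient differences, so the $h_i$ still control selection.

We let the favored clients' losses decrease with $x$, which makes the algorithm move forward. We then change the favored clients. The slopes are chosen so that each client loses more while unfavored than it gains while favored.

## IV. Theoretical Divergence Analysis

### A. Assumptions and Related Concepts

The first two assumptions are those of [1], specialized to exact gradients.

**Assumption 1 (Smoothness and nonnegativity).** Each $f_i$ is nonnegative and $L$-smooth.

**Assumption 2 (Bounded bias).** For all $k$ and $0\le\tau<E$,

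$$
\Big\|\sum_i\big(\omega_{k,i}-\tfrac1n\big)\nabla f_i(w^{(i)}_{k,\tau})\Big\|^2\le\gamma.
$$

As in the proof in [1], $\gamma$ bounds the squared norm. We write $\theta_k=\eta_kLE$ and $t_K=\sum_{k<K}\theta_k$. The schedule of [1] is $\theta_k=K^{-1/2}$, for which $t_K=\sqrt K$.

**Definition 2 (Safety and steerability).** Consider a constant step size $\eta\to0$.

- A rule is *safe* if, for every problem, every $E$ and all $T,\varrho>0$,
$$
\Pr\big[\ell(w_k)\ge\ell(w_0)+\varrho\mathbf 1\text{ for some }k\le T/\eta\big]\to0.
$$
- A rule *drives* $\ell$ to $\ell'$ if some problem with $\ell(w_0)=\ell$ has the following property. For every $E$ and $\varrho>0$, there is a $T$ such that
$$
\Pr\big[\|\ell(w_k)-\ell'\|_\infty\le\varrho\text{ for all }k\ge T/\eta\big]\to1.
$$
- A rule is *steerable* if it drives every $\ell>0$ to every $\ell'>0$.

Safety is a weak requirement, since it allows a rule to sacrifice all clients but one. A rule that drives some $\ell$ to some $\ell'>\ell$ is not safe. The problem used for driving, including its smoothness constant, may depend on the rule and on $\ell,\ell'$.

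**Definition 3 (Responsiveness).** A distance-based rule *accepts* $y\in\mathbb R^n$ at $(\ell,D)$ if there are an integer $M\ge1$, a number $\delta>0$ and a neighborhood $U$ of $(\ell,D)$ such that

$$
\mathbb E\Big[\sum_{m=0}^{M-1}\langle\omega_{k+m},y\rangle\,\Big|\,\text{history}\Big]\le-\delta M \tag{5}
$$

after any history, whenever the reports of these $M$ rounds are certain to lie in $U$. The rule is *responsive at $\ell$* if it accepts finitely many vectors $y^j$ at reports $(\ell,D^j)$, with $\sum_jy^j>0$.

### B. Main Theoretical Results

**Theorem 1 (Every loss diverges).** *There are absolute constants $c,C>0$ for which the following holds. Fix $L>0$ and either SubTrunc or UnionFL, with parameters satisfying (4). Each problem below has dimension $n+1$, satisfies Assumption 1, and does not depend on $E$, $K$ or the step sizes. For deterministic step sizes with $0<\theta_k\le c$ and $t_K\ge C$, its displayed bounds hold with probability at least $1-\exp(-ct_K^2/\sum_{k<K}\theta_k^2)$.*

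*(a) Let $\gamma>0$. For SubTrunc, suppose $\phi$ is $M_\phi$-Lipschitz and $\lambda M_\phi\sqrt\gamma\le cL$. There is a problem on which Assumption 2 holds, $\max_if_i(w_0)\le C\gamma/L$, and*

$$
\min_if_i(w_K)\ge\frac{c\gamma t_K}{L},\qquad
\frac1{t_K}\sum_{k<K}\theta_k\|\nabla f(w_k)\|^2\ge c\gamma.
$$

*(b) For SubTrunc, suppose $b<\infty$. There is a problem on which*

$$
\min_if_i(w_K)\ge e^{ct_K}\max_if_i(w_0).
$$

*In both cases, if $0<\theta_k\le c$ and $\sum_k\theta_k=\infty$, every client's loss tends to infinity almost surely.*

**Theorem 2 (Upper bounds).** *Under Assumption 1, with deterministic $\theta_k\le1/2$, every rule satisfies*

$$
\max_if_i(w_K)\le e^{4t_K}\max_if_i(w_0).
$$

*If Assumption 2 also holds, then*

$$
f(w_K)\le e^{8\sum_{k<K}\theta_k^3}\left(f(w_0)+\frac{\gamma t_K}{L}\right).
$$

*Uniform sampling satisfies $\mathbb Ef(w_K)\le e^{5\sum_{k<K}\theta_k^2}f(w_0)$ without Assumption 2.*

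Take the schedule of [1] and large $K$. The two theorems give the tight orders $\gamma\sqrt K/L$ and $e^{\Theta(\sqrt K)}$, and the lower bounds fail with probability at most $e^{-cK}$. On the same problems, uniform sampling has $\mathbb Ef(w_K)\le e^5f(w_0)$.

The output distribution of [1] assigns round $k$ probability proportional to $(1+\frac94K^{-3/2})^{K-1-k}$, and hence at least $e^{-9/4}/K$. Theorem 1(a) therefore gives $\mathbb E\|\nabla f(w_{k^*})\|^2=\Omega(\gamma)$, matching the last term of (2).

The next theorem shows that the harm is not specific to facility location.

**Theorem 3 (Distance-based rules).** *A distance-based rule that is responsive at some $\ell>0$ is not safe. If it is responsive at every $\ell>0$, it is steerable. Dimension $n+1$ suffices in both cases.*

*In particular, let a memoryless distance-based rule have mean weights $p(\ell,D)$. If it is safe, then $p(\ell,D)=p(\ell,D')$ whenever $p$ is continuous at both reports.*

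Thus a safe memoryless rule with continuous mean weights may use distances to correlate its choices, as stratified sampling does. It cannot use them to change any client's expected weight.

**Corollary 1.** *Let $n\ge3$.*

1. *If $\kappa\le n-2$ and $r\ge2$, then DivFL, SubTrunc and UnionFL are steerable for all the regularizer parameters allowed in Section II. This holds with equal weights and with cluster weights.*
2. *The hard-window rule is steerable if $(u+1)\kappa<n$, and safe if $(u+1)\kappa=n$.*

The authors of [1] suggest searching for a better transform $\phi$. In the range of part 1, no choice of $\phi$ makes SubTrunc safe.

Inner products carry more information than distances, and they can be used safely.

**Theorem 4 (Inner-product rules).** *For an inner-product rule and gradients $g=(g_1,\dots,g_n)$, let $v(g)=\mathbb E\sum_i\omega_ig_i$. Suppose $v$ is continuous. Exactly one of the following holds.*

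1. *There is a $q\in\Delta$ such that $\langle\sum_iq_ig_i,v(g)\rangle\ge0$ for every $g$, and the rule is safe.*
2. *The rule is steerable.*

*If the rule treats clients symmetrically, $q$ in the first alternative can be taken uniform.*

For example, let $n\ge3$ and $a>0$, and sample one client with probability proportional to $\|g_i\|^a$, without reweighting. Take scalar gradients $g_1=s$ and $g_2=\dots=g_n=-1$, with $(n-1)^{1/(1+a)}<s<n-1$. Their average is negative, while $v(g)>0$. This rule is therefore steerable.

The proof of safety uses neither continuity nor memorylessness. Hence SubTrunc and UnionFL become safe after one additional test: keep the proposed cohort if its average gradient has nonnegative inner product with $\nabla f(w_k)$, and otherwise sample uniformly.

All proofs are in the Appendix.

## V. Conclusion

Under the conditions of Theorem 1, the bias term in the guarantee of [1] has the correct order and its bias assumption cannot be dropped. Even when that assumption holds, every client's loss can diverge. Theorems 3 and 4 trace this behavior to weights that vary with the gradient geometry without respecting one objective.

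These are worst-case statements, and they do not contradict the experiments in [1]. We have not treated convex losses, stale or noisy reports, or large step sizes. Sharp growth rates outside condition (4) also remain open.

## Appendix

We fix three smooth cutoffs.

- The step $R$ equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$, with $0\le R'\le4$.
- The bump $\chi:\mathbb R\to[0,1]$ equals $1$ on $[1/4,3/4]$ and vanishes outside $[1/8,7/8]$, with $|\chi'|\le10$.
- The map $\Pi(z)$ is $z$ times a fixed $[0,1]$-valued smooth function of $\|z\|^2$. It equals $z$ for $\|z\|\le3$ and vanishes for $\|z\|\ge4$. Thus $\|\Pi\|\le4$, and its first two derivatives are bounded independently of the dimension.

All constructed problems start at the origin.

### A. Proof of Theorem 1

**Construction.** Take $\beta=0$ for part (a) and $\beta=1/100$ for part (b). Set $\delta=1/50$, $\Lambda=2000$, and

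$$
s(x)=1+\beta\max\{x,0\},\qquad s_j=(1+\beta)^{j-1},\qquad X_0=0,\quad X_j=X_{j-1}+s_j.
$$

Then $s(X_{j-1})=s_j$. Put $\zeta_j(x)=(x-X_{j-1})/s_j$.

Split $N$ into two halves. Let $A_j$ be the first half for odd $j$ and the second for even $j$, and set $y^j=\frac{11}{20}\mathbf 1-\mathbf 1_{A_j}$. Pair up the clients of $A_j$. Assign standard basis vectors $h_i^j\in\mathbb R^n$ so that two clients share a vector exactly when they form one of these pairs. Define

$$
a_i(x)=\sum_{j\ge1}s_j^2R(\zeta_j(x))y_i^j-\delta\int_0^xs(x')\,dx',
$$

$$
F_i(x,z)=3+a_i(x)+\frac1\Lambda\sum_{j\ge1}s_j^2\chi(\zeta_j(x))\Big\langle h_i^j,\Pi\Big(\frac{\Lambda z}{s_j}\Big)\Big\rangle+\frac\Lambda2\|z\|^2.
$$

By Lemma 1 below, these functions are positive and $L_0$-smooth for an absolute constant $L_0\ge\Lambda$. For a scale $G>0$, set

$$
f_i(w)=\frac{G^2L_0}{L}F_i\Big(\frac{Lw}{GL_0}\Big).
$$

Each $f_i$ is $L$-smooth, with gradient $G\nabla F_i$. In the coordinates $(x,z)=Lw/(GL_0)$, the algorithm runs on the $F_i$ with local step size $\theta_k/(EL_0)$.

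By Lemma 2 below, all global and local iterates stay in

$$
\mathcal T=\{(x,z):x\ge0,\ \Lambda\|z\|\le2s(x)\}.
$$

For a point of $\mathcal T$ with $x\in[X_{j-1},X_j]$, we have $\Lambda\|z\|/s_j<3$. Therefore

$$
\begin{aligned}
\nabla_zF_i&=s_j\chi(\zeta_j)h_i^j+\Lambda z,\\
\partial_xF_i&=s_jR'(\zeta_j)y_i^j+\chi'(\zeta_j)\langle h_i^j,z\rangle-\delta s(x).
\end{aligned} \tag{6}
$$

The term containing $\chi'$ has absolute value at most $20s(x)/\Lambda=\delta s(x)/2$. In particular, $|\partial_xF_i|\le5s(x)$ and $\|\nabla F_i\|\le8s(x)$ on $\mathcal T$.

**Selection.** When $R'(\zeta_j)>0$, we have $\chi=1$ and $\chi'=0$. By (6), the gradients of the $f_i$ then form an exact twin configuration favoring $A_j$, with

$$
d_1=\sqrt2\,Gs_j,\qquad d_2=Gs_j\sqrt{2+R'(\zeta_j)^2}.
$$

For part (a), choose $G=\sqrt\gamma/16$. All local gradients have norm at most $\sqrt\gamma/2$, so Assumption 2 holds. The initial losses equal $3G^2L_0/L\le C\gamma/L$.

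Since $\beta=0$ and the favored halves alternate, $|a_i-a_{i'}|\le1$, and hence $|F_i-F_{i'}|\le2$. The SubTrunc regularizers of two candidates thus differ by at most $2\lambda M_\phi G^2L_0/L$. This is below $d_1$ when $\lambda M_\phi\sqrt\gamma\le cL$ and $c$ is small.

For part (b), choose $G=1+\lambda b$ for SubTrunc, so that $0\le H\le\lambda b<d_1$. For UnionFL choose $G=1$.

In all cases, Proposition 2 gives $\mathbb E[\langle\omega_k,y^j\rangle\mid\text{history}]\le0$ whenever $R'(\zeta_j)>0$. By (6), in every round,

$$
\mathbb E\Big[-\sum_i\omega_{k,i}\,\partial_xF_i(x_k,z_k)\,\Big|\,\text{history}\Big]\ge\frac\delta2s(x_k). \tag{7}
$$

**Progress.** Let $\xi_k=\int_0^{x_k}dx/s(x)$. Proposition 1 and the gradient bound give

$$
x_{k+1}-x_k=-\frac{\theta_k}{L_0}\sum_i\omega_{k,i}\,\partial_xF_i(x_k,z_k)+O(\theta_k^2s(x_k)).
$$

Over this displacement, $s$ changes by a factor $1+O(\theta_k)$. Hence

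$$
\xi_{k+1}-\xi_k=-\frac{\theta_k}{L_0s(x_k)}\sum_i\omega_{k,i}\,\partial_xF_i(x_k,z_k)+O(\theta_k^2),
$$

with absolute implied constants. Each increment is $O(\theta_k)$. By (7), its conditional mean is at least $\delta\theta_k/(4L_0)$ when $c$ is small. The Azuma–Hoeffding inequality now gives

$$
\xi_K\ge c_1t_K,\qquad c_1:=\frac{\delta}{8L_0}, \tag{8}
$$

with the probability stated in the theorem.

In part (a), $x_K=\xi_K$. In part (b), $s(x_K)=e^{\beta\xi_K}$. Lemma 1 turns (8) into the two claimed loss bounds once $t_K\ge C$.

For the gradient bound in (a), put $F=\frac1n\sum_iF_i$. Each round moves $(x,z)$ by at most $8\theta_k/L_0$. On the event (8), smoothness yields

$$
\frac{c_1t_K}{40}-3\le F(x_K,z_K)-F(0,0)
\le\frac8{L_0}\sum_{k<K}\theta_k\|\nabla F(x_k,z_k)\|+\frac{32}{L_0}\sum_{k<K}\theta_k^2.
$$

The last sum is at most $ct_K$. For small $c$ and large $C$, the $\theta_k$-weighted average of $\|\nabla F\|$ is therefore at least an absolute positive constant. Jensen's inequality and rescaling give the claim.

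Finally, suppose $t_K\to\infty$. Since the $\theta_k$ are bounded, $\sum_k\theta_k^2/t_{k+1}^2<\infty$. By the martingale strong law, the martingale part of $\xi_K$ is $o(t_K)$ almost surely. Hence $\xi_K\to\infty$, and all losses diverge. ∎

It remains to prove the two lemmas.

**Lemma 1.** *The $F_i$ are positive and $L_0$-smooth for an absolute constant $L_0\ge\Lambda$, and $F_i(0,0)=3$. For $x\ge0$ and all $z$,*

$$
F_i(x,z)\ge1+\frac{x}{40}\quad(\beta=0),\qquad
F_i(x,z)\ge\frac{s(x)^2}{4}\quad(\beta=1/100).
$$

*Proof.* Near any point, at most one summand in each series is nonconstant. Each differentiation contributes a factor $1/s_j$, so its second derivatives are bounded by an absolute constant. The remaining terms have Lipschitz gradients. This proves smoothness. For $x\le0$ we have $F_i\ge3$, with equality at the origin.

The integral of $s$ over $[X_{j-1},X_j]$ is $(1+\beta/2)s_j^2$. Each client is favored once in two consecutive intervals. Thus, for both values of $\beta$,

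$$
\frac{a_i(X_{2m+2})-a_i(X_{2m})}{s_{2m+1}^2}
\ge\frac{11}{20}-\frac9{20}(1+\beta)^2-\delta\Big(1+\frac\beta2\Big)\big(1+(1+\beta)^2\big)\ge\frac1{20}.
$$

Within these two intervals, the negative contributions to $a_i$ total at most $0.6s_{2m+1}^2$. Let $x\in[X_{2m},X_{2m+2}]$. If $\beta=0$, then

$$
a_i(x)\ge m/20-0.6\ge x/40-1.
$$

If $\beta=1/100$, then

$$
a_i(x)\ge\frac{s_{2m+1}^2-1}{20((1+\beta)^4-1)}-0.6s_{2m+1}^2
\ge0.6s_{2m+1}^2-1.2\ge\frac{s(x)^2}{2}-2.
$$

The term containing $\Pi$ is at least $-4s(x)^2/\Lambda\ge-s(x)^2/4$. Both bounds follow. ∎

**Lemma 2.** *The set $\mathcal T$ is convex. It is preserved by a gradient step on any $F_i$ with step size $\eta'\le1/\Lambda$.*

*Proof.* Convexity holds because $s$ is affine on $[0,\infty)$. Formula (6) is valid at every point of $\mathcal T$. If $x\le1/3$, it shows that the step increases $x$. Otherwise, $x$ decreases by at most $5\eta's(x)\le x$. Thus $x^+\ge0$. Moreover,

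$$
\Lambda\|z^+\|\le(1-\eta'\Lambda)2s(x)+\eta'\Lambda s(x)
\le2s(x)-10\beta\eta's(x)\le2s(x^+).\qquad∎
$$

### B. Proof of Theorem 2

Let $M_k=\max_if_i(w_k)$. The inequality $\|\nabla f_i\|^2\le2Lf_i$ makes $\sqrt{f_i}$ Lipschitz with constant $\sqrt{L/2}$. By Proposition 1, $\|w_{k+1}-w_k\|\le2\theta_k\sqrt{2LM_k}/L$. Hence $\sqrt{M_{k+1}}\le(1+2\theta_k)\sqrt{M_k}$, which proves the first bound.

Write $w_{k+1}=w_k-\theta_kd_k/L$ and $\bar e=\frac1n\sum_ie_i$. Proposition 1 gives $\|\bar e\|^2\le8\theta_k^2Lf(w_k)$. Under Assumption 2, $\|d_k-\nabla f(w_k)-\bar e\|^2\le\gamma$. By smoothness,

$$
f(w_{k+1})\le f(w_k)+\frac{\theta_k}{2L}\|d_k-\nabla f(w_k)\|^2
\le(1+8\theta_k^3)f(w_k)+\frac{\theta_k\gamma}{L}.
$$

Iterating proves the second bound.

Under uniform sampling, conditionally on $w_k$, we have $\mathbb Ed_k=\nabla f(w_k)+\bar e$ and $\mathbb E\|d_k\|^2\le8Lf(w_k)$. Therefore

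$$
\mathbb E[f(w_{k+1})\mid w_k]\le f(w_k)+\frac{\theta_k}{4L}\|\bar e\|^2+4\theta_k^2f(w_k)\le(1+5\theta_k^2)f(w_k).
$$

Iterating proves the last bound. ∎

### C. Proofs of Theorem 3 and Corollary 1

A *chain* is a sequence of positive vectors $\ell^0,\dots,\ell^J$ together with Euclidean distance matrices $D^1,\dots,D^J$. We require that the rule accept $\ell^j-\ell^{j-1}$ at $(m,D^j)$ for every $m$ on the segment $[\ell^{j-1},\ell^j]$. Lemma 3 below shows that the rule then drives $\ell^0$ to $\ell^J$.

*Proof of Theorem 3.* Let the pairs $(y^j,D^j)$ witness responsiveness at $\ell$. The same vectors are accepted when $\ell$ is replaced by any point of a small ball around it. Positive multiples of accepted vectors are accepted. Every strictly negative vector is accepted at every report.

Fix a small $\tau>0$, and let $\ell',\ell''$ be sufficiently close to $\ell$. Starting at $\ell'$, take the steps $\tau y^j$ in order. They stay in the ball and end at $\ell'+\tau\sum_jy^j>\ell''$. One strictly negative step then reaches $\ell''$.

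Thus chains join any two points near $\ell$, in both directions. In particular, the rule drives $\ell$ to a strictly larger vector and is not safe. If it is responsive everywhere, mutual reachability by chains is an equivalence relation with open classes. The positive orthant is connected, so there is only one class.

For the last statement, suppose $p(\ell,D)\ne p(\ell,D')$ at two continuity points. Choose $i,\alpha,\alpha'$ with

$$
p_i(\ell,D)>\alpha>\alpha'>p_i(\ell,D').
$$

The rule accepts $\alpha\mathbf 1-\mathbf 1_{\{i\}}$ at $(\ell,D)$ and $\mathbf 1_{\{i\}}-\alpha'\mathbf 1$ at $(\ell,D')$. Their sum is positive, so the rule is responsive at $\ell$. ∎

*Proof of Corollary 1.* Let $\pi>1/n$ be the relevant weight bound from Proposition 3, and choose $\alpha\in(1/n,\pi)$. The rule accepts $\alpha\mathbf 1-\mathbf 1_{\{i\}}$ at $(\ell,D^i)$. These $n$ vectors sum to $(n\alpha-1)\mathbf 1>0$. Theorem 3 gives all the steerability claims.

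If $(u+1)\kappa=n$, any $u+1$ consecutive hard-window cohorts partition $N$. By Theorem 2 and Proposition 1, the gradients are bounded uniformly for $k\le T/\eta$. A block of $u+1$ rounds therefore has displacement $-\eta E(u+1)\nabla f+O(\eta^2)$, and it increases $f$ by at most $O(\eta^2)$. Hence $\max_{k\le T/\eta}f(w_k)\le f(w_0)+O(\eta)$, which proves safety. ∎

**Lemma 3.** *Given a chain, the rule drives $\ell^0$ to $\ell^J$ on a problem of dimension $n+1$.*

*Proof.* Write $y^j=\ell^j-\ell^{j-1}$. Cover the segments by finitely many neighborhoods from Definition 3, and take a common multiple $M$ of their block lengths. By compactness, there is a $\delta>0$ with the following property. Inequality (5) holds for $y^j$ whenever all $M$ reports lie within $3\delta$, in the maximum norm, of a single report $(m,D^j)$ with $m$ on segment $j$. Decrease $\delta$ so that all $\ell^j>3\delta\mathbf 1$.

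Choose vectors $h_i^j\in\mathbb R^n$ realizing $D^j$, and a bound $G>0$ on their norms. With $\psi(\xi)=(1-\xi/(J+1))^2$, define

$$
a(\xi)=\ell^0+\sum_{j=1}^JR(\xi-j+1)\Big(y^j+\frac\delta J\mathbf 1\Big)+\delta(\psi(\xi)-1)\mathbf 1,
$$

$$
h_i(\xi)=\sum_{j=1}^J\chi(\xi-j+1)h_i^j,
$$

$$
f_i(x,z)=a_i(\varepsilon x)+\frac G\Lambda\Big\langle h_i(\varepsilon x),\Pi\Big(\frac{\Lambda z}{G}\Big)\Big\rangle+\frac\Lambda2\|z\|^2.
$$

We have $a(0)=\ell^0$, $a(J+1)=\ell^J$ and $a\ge2\delta\mathbf 1$. For $\xi\in[j-1,j]$, the vector $a(\xi)$ is within $\delta$ of segment $j$. The $f_i$ have Lipschitz gradients, and they are positive if $\Lambda\ge4G^2/\delta$.

Put $\xi=\varepsilon x$. In the tube $\Lambda\|z\|\le G$,

$$
\nabla_zf_i=h_i(\xi)+\Lambda z,\qquad
\partial_xf_i=\varepsilon\big(a_i'(\xi)+\langle h_i'(\xi),z\rangle\big).
$$

For $\eta\Lambda\le1$, a local step replaces $\Lambda z$ by a convex combination of $\Lambda z$ and $-h_i(\xi)$. All iterates therefore remain in the tube.

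Let $\delta_1=\delta/(J+1)^2$. Choose $\Lambda$ so large that $|f_i-a_i|\le\delta$ and $|\langle h_i',z\rangle|\le\delta_1$ in the tube. Then choose $\varepsilon$ so small that, for $\xi\in[0,J]$, the $x$-components change the gradient distances by at most $\delta$. Since $\delta\psi'\le-2\delta_1$ on $[0,J]$,

$$
-\frac{\partial_xf_i}{\varepsilon}\ge\delta_1-R'(\xi-j+1)(y_i^j+\delta),\qquad \xi\in[j-1,j].
$$

Every step near $\xi=0$ moves right, so $\xi$ stays nonnegative for small $\eta$.

Consider a block of $M$ rounds starting at $\xi\in[j-1,j]$. Its iterates move by $O(\eta)$, and its increment in $\xi$ is at least

$$
\eta E\varepsilon^2\sum_{m=0}^{M-1}\Big[\delta_1-R'(\xi-j+1)\big(\langle\omega_{k+m},y^j\rangle+\delta\big)\Big]-O(\eta^2).
$$

If $R'>0$, then $\chi=1$, so the first report lies within $2\delta$ of a report on segment $j$ with matrix $D^j$. For small $\eta$, all reports in the block lie within $3\delta$ of it, and (5) applies. If $R'=0$, no property of the rule is needed. In both cases the conditional mean increment is at least $\eta E\varepsilon^2M\delta_1/2$.

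Apply Azuma–Hoeffding to the blocks, stopped when $\xi\ge J$. With probability tending to one, this region is reached in $O(1/\eta)$ rounds. There, all clients have the gradient of the strongly convex quadratic $\delta\psi(\varepsilon x)+\Lambda\|z\|^2/2$. The iterates stay in the region and approach its minimizer by a factor $1-\Omega(\eta)$ per round. The loss vector at that minimizer is $\ell^J$. ∎

### D. Proof of Theorem 4

**Safety.** Suppose $q$ exists, and put $V=\sum_iq_if_i$. For $k\le T/\eta$, the gradients are uniformly bounded by Theorem 2 and Proposition 1. Thus

$$
V(w_{k+1})-V(w_k)=-\eta E\Big\langle\nabla V(w_k),\sum_i\omega_{k,i}\nabla f_i(w_k)\Big\rangle+O(\eta^2).
$$

The leading term has nonpositive conditional mean. Its martingale part has total variance $O(\eta)$ over $T/\eta$ rounds. By Doob's inequality, $\max_{k\le T/\eta}V(w_k)-V(w_0)\to0$ in probability. The rule is therefore safe, and so it is not steerable.

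The set of valid $q$ is convex. For a symmetric rule it is also permutation invariant, so it contains the uniform vector whenever it is nonempty.

**Separation.** Suppose no such $q$ exists. Define $y(g)=-(\langle g_i,v(g)\rangle)_{i\in N}$. This depends only on the Gram matrix, so we may take $g_i\in\mathbb R^n$.

The convex hull of the vectors $y(g)$ meets the open positive orthant. Otherwise, a separating hyperplane would give a $q\in\Delta$ with $\langle q,y(g)\rangle\le0$ for all $g$. Hence some finite convex combination $\sum_m\alpha_my(\tilde g^m)$, with all $\alpha_m>0$, is strictly positive. Let $G$ bound the norms of the gradients involved.

Fix $\ell,\ell'>0$, and choose $\tau>0$ with $10G^2\tau<\min_i\ell_i$. Cycle through the configurations $\tilde g^m$ with durations $\tau\alpha_m$. After sufficiently many cycles we obtain configurations $g^1,\dots,g^J$ and durations $0<\tau_j\le\tau$ for which

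$$
\ell^j:=\ell+\sum_{m\le j}\tau_my(g^m)\ge\ell-G^2\tau\mathbf 1,\qquad \ell^J>\ell'.
$$

Put $z_j^*=-\tau_jv(g^j)$, so that $\langle g_i^j,z_j^*\rangle=\tau_jy_i(g^j)$.

**Construction.** We choose $\beta>0$ small and then $\delta>0$ much smaller. Starting at $x=0$, place consecutive intervals in the order

$$
\text{gate }0,\ \text{phase }1,\ \text{gate }1,\ \dots,\ \text{phase }J,\ \text{gate }J.
$$

Phase $j$ has length $\delta\tau_j$, and each gate has length $\delta^2$. Let $X_j$ be the left endpoint of gate $j$, and let $X$ be the right endpoint of gate $J$. Set $R_j(x)=R((x-X_j)/\delta^2)$, $Q(s)=\int_{-\infty}^s\chi$, and

$$
B(x)=-\delta x-\beta\sum_{j=0}^JQ\Big(\frac{x-X_j}{\delta^2}\Big)+\frac\delta2\max\{x-X-1,0\}^2.
$$

The minimum of $B$ is $B(X+2)$, and it tends to zero with $\beta$ and $\delta$. We may therefore assume that $B\ge-\frac12\min_i\ell_i$ and that

$$
d:=\ell^J+B(X+2)\mathbf 1-\ell'>0.
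$$

Give each phase its own coordinates $z_j\in\mathbb R^n$, and write $\hat z_j=G\tau\,\Pi(z_j/(G\tau))$. Define

$$
f_i=\ell_i+B(x)-R(x-X)d_i+\sum_{j=1}^J\Big[(R_{j-1}-R_j)\langle g_i^j,\hat z_j\rangle+R_j\langle g_i^j,z_j^*\rangle\Big].
$$

These functions have Lipschitz gradients, and their initial loss vector is $\ell$. The coefficients $R_{j-1}-R_j$ are nonnegative and sum to at most one. For $x\le X$, it follows that $f_i\ge\ell_i-5G^2\tau+B(x)>0$. For $x\ge X$,

$$
f_i=\ell_i^J+B(x)-R(x-X)d_i\ge\ell_i'>0. \tag{9}
$$

**Dynamics.** Count each round as time $\eta E$. Every block $z_j$ has speed bounded independently of $\delta$. It moves only while $x$ is in gate $j-1$, phase $j$ or gate $j$.

In gate $j$, with the cutoffs evaluated at $(x-X_j)/\delta^2$,

$$
\partial_xf_i=-\delta-\frac{\beta\chi}{\delta^2}+\frac{R'}{\delta^2}\Big[\langle g_i^{j+1},\hat z_{j+1}\rangle+\langle g_i^j,z_j^*-\hat z_j\rangle\Big].
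$$

Terms with block index $0$ or $J+1$ are omitted. Since $\chi=1$ on the support of $R'$, every client has $\partial_xf_i\le-\delta$ as long as

$$
\|\hat z_{j+1}\|+\|\hat z_j-z_j^*\|\le\frac{\beta}{4G}. \tag{10}
$$

Suppose the left side of (10) is at most $\beta/(8G)$ on entry to the gate. It changes by only $O(\delta)$ over time $2\delta$, so for small $\delta$ condition (10) persists for that long. The gate is therefore crossed in time at most $\delta+O(\eta)$, whichever clients are selected. The entry condition holds at gate $0$.

After gate $j-1$ has been crossed, $z_j=O(\delta)+O(\eta)$. In phase $j$, the coordinate $x$ advances at speed exactly $\delta$, so the phase lasts for time $\tau_j+O(\eta)$. Throughout it $\|z_j\|<3G\tau$, and hence $\hat z_j=z_j$. Client $i$ then has the constant gradient $(-\delta,g_i^j)$ in the coordinates $(x,z_j)$, and zero gradient in the others.

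The weights in this phase are thus independent and identically distributed. Let $v_\delta^j$ be the $z_j$-component of their mean aggregated gradient. By continuity, $v_\delta^j\to v(g^j)$ as $\delta\to0$. For fixed $\delta$, rounds that straddle interval boundaries contribute $O(\eta)$. By the law of large numbers, at the end of the phase,

$$
z_j=-\tau_jv_\delta^j+O(\delta)+o_{\Pr}(1)\qquad(\eta\to0).
$$

For sufficiently small fixed $\delta$, the entry condition for gate $j$ therefore holds with probability tending to one. By induction over the finitely many phases, $x$ reaches $X$ in bounded time with probability tending to one.

On $[X,X+1]$, every slope in (9) is at most $-\delta$. Beyond $X+1$, all clients descend the same quadratic in $x$. Thus $x$ converges to $X+2$, and it enters any given neighborhood of that point within $O(1/\eta)$ rounds. By (9), the limiting loss vector is $\ell'$. Since $\ell$ and $\ell'$ were arbitrary, the rule is steerable. ∎
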